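# LOCALIZED RETRAINING OF NEURAL NETWORKS WITH ONE HIDDEN LAYER

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lipschitz function of $s\ge2$ variables is modified repeatedly, each time on a cube of side $2/n$, and a network with one hidden layer has to stay within $1/n$ of it. We ask how many neurons must be retrained after each modification. For the Heaviside function and all truncated powers, with randomized training and the error measured in mean square at every point, the answer has the exact order $\log^2n$ in every dimension. If the network may depend on the present target but not on the earlier ones, the exact order, averaged over the position of the cube, is $n^{(s-1)/2}$. We also construct a deterministic scheme which keeps the uniform error within $1/n$ and retrains $O(\log^3n)$ neurons at each step.

## 1. Introduction

Chui, Li, and Mhaskar [4] introduced localized approximation in order to describe networks in which a local change of the target calls for the retraining of few neurons. Their formal requirement is that networks of a fixed size approximate the characteristic function of a cube arbitrarily well. For the Heaviside function, they proved that two hidden layers meet this requirement and one does not. Later work estimated the total size of a network with one hidden layer under a spline-like localization [5, 7], and carried the positive result over to the ReLU function [6]. It is also known that a nonzero network with one hidden layer cannot vanish at infinity [13]. In other directions, Weaver, Baird, and Polycarpou [18] showed that a large network with one hidden layer can have little interference under gradient training. Recent work on model editing counts the weights overwritten for a request [8], or bounds the drift of the weights over many requests [11].

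In this paper we count the retrained neurons themselves, when the target is modified indefinitely and the accuracy must never deteriorate. To our knowledge, this question has not been studied. The negative results just quoted do not answer it, since the network need not reproduce each modification separately. We find that one hidden layer can be retrained locally after all. The number of neurons involved cannot be bounded, but it grows only like the square of the logarithm of the resolution. For this it is essential to remember the earlier targets. Without such memory, the number grows like a power of the resolution, and we determine the exponent.

Several of our tools are borrowed. The constructions sample an integral of ridge functions, in the tradition of [1, 3]. The scheme with memory adapts the logarithmic method for data structures [2, 14], and it is made deterministic by pessimistic estimators [16]. The scheme without memory uses correlated sampling (cf. [10]), and is history independent in the sense of [12]. The logarithmic lower bound uses the Rudin–Shapiro signs [17] and an elementary case of Petrushev's inequality for free-knot splines [15].

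## 2. The cost of retraining

Let $s\ge2$ and $k\ge0$ be integers, and let $Q:=[-1,1]^s$. The response function is
$$\sigma(x):=\begin{cases}x^k&\text{if }x\ge0,\\0&\text{if }x<0,\end{cases}\tag{2.1}$$
so that $k=0$ gives the Heaviside function and $k=1$ the ReLU function. The letters $c,C$ denote positive constants which depend only on $s$ and $k$ unless otherwise stated. The integer $n$ is always assumed to be sufficiently large.

A *network* is a finite unordered list of neurons $a\sigma(\mathbf w\cdot\mathbf x+b)$, with arbitrary real parameters. We use the same letter for the list and for its sum. Let $D(P,P')$ be the least number of deletions and insertions which turn $P$ into $P'$. Retraining one neuron amounts to one deletion and one insertion. Clearly, $D$ is a metric, and $P-P'$ is a sum of $D(P,P')$ neurons.

A *target* is a function on $\mathbf R^s$ which has Lipschitz constant at most $1$ and vanishes outside $Q$. Let $\mathbf Z_n:=\mathbf Z^s\cap nQ$. A target $g$ is a *modification* of a target $f$ at $\mathbf m\in\mathbf Z_n$ if $g=f$ outside the cube $(\mathbf m+Q)/n$. A *history* is a sequence of targets $f_0,f_1,\dots$ in which each term is a modification of the preceding one. A random network $P$ is *accurate* for $f$ if
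$$\mathbf E|f(\mathbf x)-P(\mathbf x)|^2\le n^{-2}\qquad\text{for every }\mathbf x\in\mathbf R^s.\tag{2.2}$$
It matters that (2.2) is imposed at every point, since an error averaged over $Q$ would hardly notice a single modification.

**Definition 2.1.** A *scheme with memory* associates with each history random networks $P_0,P_1,\dots$, where $P_t$ is accurate for $f_t$ and is constructed from $f_0,\dots,f_t$ alone. A *scheme without memory* is a family of random networks $G(f)$ on a common probability space, where $G(f)$ is accurate for $f$. Its *mean cost* is
$$\sup_f\ \frac1{|\mathbf Z_n|}\sum_{\mathbf m\in\mathbf Z_n}\ \sup_g\ \mathbf E\,D(G(f),G(g)),\tag{2.3}$$
where $g$ runs over the modifications of $f$ at $\mathbf m$.

With two hidden layers of Heaviside neurons, the piecewise constant approximation used in [4] needs $O(n^s)$ neurons and no memory, and a modification affects $O(1)$ of them. Our first theorem shows how close one hidden layer can come to this.

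**Theorem 2.2.** (a) *There is a scheme with memory whose networks have at most $Cn^s\log^3n$ neurons and always satisfy*
$$D(P_t,P_{t-1})\le C\log^2n,\qquad t\ge1.\tag{2.4}$$

(b) *There is a history $f_0,\dots,f_T$ such that any random networks $P_0,\dots,P_T$ which are accurate for these targets satisfy*
$$\frac1T\sum_{t=1}^T\mathbf E\,D(P_t,P_{t-1})\ge c\log^2n.\tag{2.5}$$

In part (b), the size of the networks is unrestricted, and the whole history may be known in advance. The next theorem shows that memory cannot be dispensed with in part (a).

**Theorem 2.3.** *Every scheme without memory has mean cost at least $cn^{(s-1)/2}$, and there is one with mean cost at most $Cn^{(s-1)/2}$.*

In particular, the lower bound holds for the worst position of the cube. In §4 we treat deterministic networks, with the error measured uniformly and on $Q$ only.

## 3. Proofs of the theorems in §2

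We write $\hat g(\xi):=\int g(\mathbf x)e^{-i\xi\cdot\mathbf x}d\mathbf x$. The first two propositions prepare the upper bounds.

Let $B$ be the B-spline of degree $k$ with equally spaced knots, support $[-1,1]$, and integral $1$. It is a linear combination of $k+2$ translates of $\sigma$, and $\hat B>0$ on $[-2,2]$. Fix a real even Schwartz function $\phi$ on $\mathbf R^s$ with integral $1$ and with $\hat\phi$ supported in the unit ball. With $\phi_r:=r^{-s}\phi(\cdot/r)$, we have $\|g-g*\phi_r\|_p\le Cr\|\nabla g\|_p$ for $p=1,\infty$. Choose $r_0\in(0,1]$ so small that $g^*:=g*\phi_{r_0}$ satisfies $|g-g^*|\le1/4$ whenever $g$ is $1$-Lipschitz.

Put $r_i:=2^ir_0$ and $\ell:=\lceil\log_2n\rceil$. Let $\Omega$ be the disjoint union of copies $\Omega_0,\dots,\Omega_\ell$ of $S^{s-1}\times\mathbf R$. We give $\Omega_i$ the measure $d\nu:=r_i^{-1}d\omega\,db$, where $d\omega$ is the uniform probability measure on the sphere. For $\alpha=(\omega,b)\in\Omega_i$, the function $B_\alpha(\mathbf x):=B((\omega\cdot\mathbf x-b)/r_i)$ is a network with $k+2$ neurons, and
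$$0\le B_\alpha(\mathbf x)\le C,\qquad\int_{\Omega_i}B_\alpha(\mathbf x)\,d\nu(\alpha)=1.\tag{3.1}$$

**Proposition 3.1.** *There is a linear map $g\mapsto\psi_g$, defined on the Lipschitz functions supported in $nQ$, such that $|\psi_g|\le C\|g\|_1$ on $\Omega$ and*
$$g^*(\mathbf x)=\int_\Omega\psi_g(\alpha)B_\alpha(\mathbf x)\,d\nu(\alpha),\qquad\mathbf x\in\mathbf R^s.\tag{3.2}$$
*If $g$ is $2$-Lipschitz, then*
$$\int_{\Omega_i}(|\psi_g|+\psi_g^2)\,d\nu\le C\min\{2^{-i}\|g\|_1,\ n^s\}.\tag{3.3}$$
*If $|g|\le2$ and $g$ vanishes outside $\mathbf m+Q$, then on $\Omega_i$*
$$|\psi_g(\alpha)|\le\Delta_{\mathbf m}(\alpha):=C2^{-is}(1+|b-\omega\cdot\mathbf m|/r_i)^{-2}.\tag{3.4}$$

*Proof.* Suppose first that $g$ is a Schwartz function with $\hat g$ supported in the unit ball. Fourier inversion in polar coordinates gives, with a constant $c_s$,
$$g(\mathbf x)=\frac{c_s}{2\pi}\iint|\tau|^{s-1}\hat g(\tau\omega)e^{i\tau\omega\cdot\mathbf x}\,d\tau\,d\omega .$$
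Define $\kappa$ by $\hat\kappa(\tau):=c_s|\tau|^{s-1}\chi(\tau)/\hat B(\tau)$, where $\chi$ is smooth, even, supported in $[-2,2]$, and equal to $1$ on $[-1,1]$. Since $s\ge2$, the second derivative of $\hat\kappa$ is a finite measure. Hence $|\kappa(b)|\le C(1+|b|)^{-2}$. The function $\psi(\omega,b):=\int\kappa(b-\omega\cdot\mathbf y)g(\mathbf y)\,d\mathbf y$ has the Fourier transform $\hat\kappa(\tau)\hat g(\tau\omega)$ in $b$. Therefore,
$$g(\mathbf x)=\iint\psi(\omega,b)B(\omega\cdot\mathbf x-b)\,db\,d\omega,\qquad\iint|\psi|^p\,db\,d\omega\le C\|g\|_p^p\quad(p=1,2).$$
The estimate for $p=2$ follows from Plancherel's theorem, because $|\tau|^{2s-2}\le|\tau|^{s-1}$ for $|\tau|\le1$.

Now let $g$ be as in the proposition. We write $g^*=g_0+\dots+g_\ell$, where $g_i:=g*(\phi_{r_i}-\phi_{r_{i+1}})$ for $i<\ell$ and $g_\ell:=g*\phi_{r_\ell}$. On $\Omega_i$ we set
$$\psi_g(\omega,b):=r_i^{-s}\int\kappa\Big(\frac{b-\omega\cdot\mathbf y}{r_i}\Big)g_i(\mathbf y)\,d\mathbf y .$$
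Clearly, $|\psi_g|\le C\|g\|_1$. The preceding paragraph, applied to $g_i(r_i\,\cdot)$, gives (3.2) and
$$\int_{\Omega_i}|\psi_g|^p\,d\nu\le C2^{-is}\|g_i\|_p^p,\qquad p=1,2.$$
If $g$ is $2$-Lipschitz, then $\|g_i\|_\infty\le C2^i$ and $\|g_i\|_1\le C\min\{\|g\|_1,2^in^s\}$. For $i=\ell$ we use here that $|g|\le2n$. Since $s\ge2$, (3.3) follows.

Under the last hypothesis, $|g_i(\mathbf y)|\le Cr_i^{-s}(1+|\mathbf y-\mathbf m|/r_i)^{-s-3}$. We then obtain (3.4) from the inequality
$$1+|b-\omega\cdot\mathbf m|/r_i\le(1+|b-\omega\cdot\mathbf y|/r_i)(1+|\mathbf y-\mathbf m|/r_i).\qquad\square$$

The point of the next proposition is that the second moment is bounded by the first power of $\|g\|_1$, rather than by its square. This will allow many modifications to share their neurons.

**Proposition 3.2.** *Let $g$ be $2$-Lipschitz and supported in $nQ$, and let $S:=\min\{\|g\|_1,n^s\ell^2\}$. There is a random function $h=aB_\alpha$ such that, for all $\mathbf x\in\mathbf R^s$,*
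$$\mathbf E\,h(\mathbf x)=g^*(\mathbf x),\qquad|a|\le CS,\qquad\mathbf E\,h(\mathbf x)^2\le CS.\tag{3.5}$$

*Proof.* Let $v_i:=\max\{2^{-i/2},1/\ell\}$, so that $v_i\le1$ and $\sum_{i\le\ell}v_i\le C$. Put $w:=(|\psi_g|+\psi_g^2)/v_i$ on $\Omega_i$. By (3.3), $W:=\int w\,d\nu\le CS$. If $W=0$, we take $h=0$. Otherwise we draw $\alpha$ with density $w/W$ and set $a:=W\psi_g(\alpha)/w(\alpha)$. Then $|a|\le W$, the mean is given by (3.2), and (3.1) yields
$$\mathbf E\,h(\mathbf x)^2=W\int_{w>0}\frac{\psi_g^2}{w}B_\alpha(\mathbf x)^2\,d\nu\le CW\sum_{i\le\ell}v_i\le CS.\qquad\square$$

For the lower bounds, we construct a transform under which every neuron has a small support. Let $N$ be a large integer, and fix an integer $M\ge0$. Only $M=0$ is needed in this section, but larger values will be used in §4. In Propositions 3.3–3.5, the constants may depend on $M$, but not on $N$.

Let $d:=s-1$ and $A:=2M+s+k+2$, and write $\mathbf x=(\mathbf u,y)\in\mathbf R^d\times\mathbf R$. Let $\beta$ be the derivative of order $2A$ of a nonzero, real, even, smooth function supported in $[-1,1]$. Let $\gamma\ge0$ be an even Schwartz function on $\mathbf R^d$ such that $\gamma(0)>0$ and $\hat\gamma$ is supported in the unit ball. We set
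$$\Phi(\mathbf v,\tau):=|\tau|^d\gamma(\tau\mathbf v)\hat\beta(\tau),\qquad\Psi(\mathbf v,y):=\frac1{2\pi}\int\Phi(\mathbf v,\tau)e^{i\tau y}\,d\tau .$$
We have $|\partial_\tau^j\gamma(\tau\mathbf v)|\le C|\tau|^{-j}(1+|\tau\mathbf v|)^{-A}$ for $j\le A$, and $\hat\beta$ vanishes to order $2A$ at the origin. Consequently,
$$|\partial_\tau^j\Phi(\mathbf v,\tau)|\le C(1+|\mathbf v|)^{-A}\,\frac{\min\{1,|\tau|\}^{d+A-j}}{(1+|\tau|)^2},\qquad0\le j\le A.\tag{3.6}$$
Integration by parts now gives
$$|\Psi(\mathbf v,y)|\le C(1+|\mathbf v|)^{-A}(1+|y|)^{-A}.\tag{3.7}$$

Let $H:=\{\eta=(\theta,b)\in\mathbf R^d\times\mathbf R:\ |\theta|\le1,\ |b|\le(s+1)N\}$, with the measure $d\mu:=N^d\,d\theta\,db$. Thus $\mu(H)\le CN^s$. We define
$$\Psi_\eta(\mathbf x):=N^{-d/2}\Psi(\mathbf u/N,\ y-\theta\cdot\mathbf u-b),\qquad\widetilde F(\eta):=\int F(\mathbf x)\Psi_\eta(\mathbf x)\,d\mathbf x .$$
For $\mathbf p=(\mathbf p',p'')\in NQ$, the function
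$$z_{\mathbf p}(\eta):=N^{-d/2}\hat\gamma(\theta)\,\beta(b+\theta\cdot\mathbf p'-p'')\tag{3.8}$$
vanishes outside $H$. We put $Z_{\mathbf p}:=\int_Hz_{\mathbf p}(\eta)\Psi_\eta\,d\mu(\eta)$, so that $\int PZ_{\mathbf p}\,d\mathbf x=\int_H\widetilde Pz_{\mathbf p}\,d\mu$ for every network $P$.

**Proposition 3.3.** (a) *For any two networks, $\mu\{\widetilde P\ne\widetilde{P'}\}\le C\,D(P,P')$.*

(b) *If $F$ is a random function with $\mathbf E\,F(\mathbf x)^2\le(1+|\mathbf x|/N)^{2M}$ almost everywhere, then $\mathbf E\int_H\widetilde F^2d\mu\le CN^s$.*

(c) *We have $|Z_{\mathbf p}(\mathbf x)|\le C(1+|\mathbf x-\mathbf p|)^{-A}$. Moreover, there is a constant $r\in(0,1/2]$ such that $Z_{\mathbf p}(\mathbf x)\ge c$ for $|\mathbf x-\mathbf p|\le r$.*

*Proof.* (a) It suffices to consider one neuron $F$. If $F$ does not depend on $y$, then $\widetilde F=0$, because $\Phi(\mathbf v,0)=0$. Otherwise $F(\mathbf x)=F_0(y-\theta_0\cdot\mathbf u-b_0)$, where $F_0$ is a polynomial of degree at most $k$ on each side of the origin. The definition of $\Psi$ gives $\int\Psi(\mathbf v,t+\xi\cdot\mathbf v)\,d\mathbf v=\hat\gamma(\xi)\beta(t)$. Hence
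$$\widetilde F(\theta,b)=N^{d/2}\,\hat\gamma(N(\theta_0-\theta))\int F_0(t+b-b_0)\beta(t)\,dt .$$
Since $\beta$ annihilates the polynomials of degree at most $k$, this vanishes unless $|\theta-\theta_0|\le1/N$ and $|b-b_0|\le1$. These conditions define a set of $\mu$-measure at most $C$.

(b) Let $F_1$ equal $F$ on the set $\{|y|\le2|\mathbf u|+2(s+1)N\}$ and zero elsewhere, and let $F_2:=F-F_1$. Denote by $F_1^\flat$ the Fourier transform of $F_1$ in $y$. The Fourier transform of $\widetilde F_1$ in $b$ is
$$N^{-d/2}\int F_1^\flat(\mathbf u,\tau)\,\Phi(\mathbf u/N,\tau)\,e^{i\tau\theta\cdot\mathbf u}\,d\mathbf u .$$
Applying Plancherel's theorem in $b$ and in $\theta$, and then (3.6), we get
$$\int_H\widetilde F_1^2\,d\mu\le C\iint|\tau|^{-d}|F_1^\flat(\mathbf u,\tau)\Phi(\mathbf u/N,\tau)|^2\,d\mathbf u\,d\tau\le C\int\frac{F_1(\mathbf x)^2\,d\mathbf x}{(1+|\mathbf u|/N)^{2A}} .$$
The expectation of the last integral is at most $CN^s$. If $\eta\in H$ and $F_2(\mathbf x)\ne0$, then $|y-\theta\cdot\mathbf u-b|\ge|y|/2\ge N$. By (3.7) and Minkowski's inequality, $(\mathbf E\,\widetilde F_2(\eta)^2)^{1/2}\le CN^{d/2+1-A}\le C$. This proves (b).

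(c) Carrying out the integrations in $b$ and $\theta$, we find
$$Z_{\mathbf p}(\mathbf x)=(2\pi)^{d-1}\int\Phi(\mathbf u-\mathbf p',\tau)\,\gamma(\tau\mathbf u/N)\hat\beta(\tau)\,e^{i\tau(y-p'')}\,d\tau .$$
The $\tau$-derivatives of $\gamma(\tau\mathbf u/N)\hat\beta(\tau)$ up to order $A$ are uniformly bounded. So the decay of $Z_{\mathbf p}$ follows from (3.6) by integration by parts. At $\mathbf x=\mathbf p$, the integrand is nonnegative, and it is at least $c|\tau|^d\hat\beta(\tau)^2$ in a fixed neighborhood of $0$. Since $\hat\beta$ is a nonzero entire function, $Z_{\mathbf p}(\mathbf p)\ge c$. The same formula shows that $|\nabla Z_{\mathbf p}|\le C$, which completes the proof. $\square$

We now describe the targets used in the lower bounds. Let
$$U(\mathbf x):=\tfrac12\max\{r-|\mathbf x|,0\},\qquad\lambda_{\mathbf p}:=\int U(\mathbf x-\mathbf p)Z_{\mathbf p}(\mathbf x)\,d\mathbf x\ge c .$$
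Let $a\ge4$ and $R\ge2$ be integers, let $N=aJ$ with $J$ an integer, and put $\Gamma:=\{a,2a,\dots,Ja\}^s$. Consider a function $F=\sum_{\mathbf p\in\Gamma}U^{\mathbf p}(\cdot-\mathbf p)$, where $|U^{\mathbf p}|\le U$. We say that a random network $P$ *follows* $F$ if
$$\mathbf E|P(\mathbf x)-F(\mathbf x)|^2\le4R^{-2}(1+|\mathbf x|/N)^{2M}\quad\text{almost everywhere}.\tag{3.9}$$
In this case, Proposition 3.3(c) shows that $\mathbf E\int PZ_{\mathbf p}$ differs from $\int U^{\mathbf p}(\cdot-\mathbf p)Z_{\mathbf p}$ by at most $C(a^{-A}+R^{-1})$. We fix $a$ and $R$, independently of $N$, so that this is at most $\lambda_{\mathbf p}/4$ for all $\mathbf p$. Then
$$\Big|\mathbf E\int_H\widetilde Pz_{\mathbf p}\,d\mu-\zeta\lambda_{\mathbf p}\Big|\le\frac{\lambda_{\mathbf p}}4\qquad\text{if }U^{\mathbf p}=\zeta U,\ \ \zeta\in\{-1,0,1\}.\tag{3.10}$$
Also, by Proposition 3.3(b),
$$\mathbf E\int_H\widetilde P^2\,d\mu\le CN^s.\tag{3.11}$$

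The bump $U$ can be built in a bounded number of small steps. More precisely, there are $1$-Lipschitz functions
$$0=U_0,\ U_1,\ \dots,\ U_K=U,\qquad0\le U_j\le U,\qquad K\le C,\tag{3.12}$$
such that each $U_j-U_{j-1}$ vanishes outside a cube $(\mathbf m+Q)/R$ with $\mathbf m\in\mathbf Z^s\cap RQ$. Indeed, let $\pi_1,\dots,\pi_l$ be those tensor-product hat functions of the grid $R^{-1}\mathbf Z^s$ which do not vanish on the support of $U$. We list the functions $(i+\pi_1+\dots+\pi_j)U/K'$, where $0\le i<K'$ and $1\le j\le l$, in lexicographic order. Their Lipschitz constants are at most $1/2+CR/K'$, which is at most $1$ for large $K'$. We also put $U_{-j}:=-U_j$.

Finally, let $\varepsilon_i=\pm1$ be the Rudin–Shapiro sequence. For every interval $I$ of nonnegative integers and every real $\tau$,
$$\Big|\sum_{j\in I}\varepsilon_je^{ij\tau}\Big|\le C|I|^{1/2}.\tag{3.13}$$
For a dyadic interval, the sum is a unimodular multiple of a Rudin–Shapiro polynomial, and the bound is $(2|I|)^{1/2}$ by [17]. A general interval is a disjoint union of dyadic ones, with at most two of each length.

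**Proposition 3.4.** *Let $s=2$, and suppose that $P_t$ follows*
$$F_t:=\sum_{i=1}^t\varepsilon_i\sum_{v=1}^JU(\cdot-(ai,av)),\qquad t=0,\dots,J.$$
*Then $\sum_{t=1}^J\mathbf E\,D(P_t,P_{t-1})\ge cN^2\log^2N$.*

*Proof.* Put $Y_i:=\varepsilon_i\sum_{v=1}^Jz_{(ai,av)}$. The sum $\sum_{v=1}^J\beta(x-av)$ vanishes outside $[a/2,N+a/2]$. On that interval it agrees with the fixed smooth periodic function $\sum_{v\in\mathbf Z}\beta(x-av)$. For given $(\theta,b)$, the indices $i$ for which $x=b+ai\theta$ lies in that interval are consecutive. Expanding the periodic function in its absolutely convergent Fourier series and using (3.13), we obtain
$$\Big|\sum_{t<i\le t+m}Y_i(\eta)\Big|\le C(m/N)^{1/2},\qquad\eta\in H.$$
On the other hand, we may apply (3.10) to $P_t$ and $P_{t+m}$ at each of the $mJ$ points $(ai,av)$ with $t<i\le t+m$. This gives
$$\mathbf E\int_H(\widetilde P_{t+m}-\widetilde P_t)\sum_{t<i\le t+m}Y_i\,d\mu\ge cmN.$$
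Therefore,
$$m^{-1/2}\,\mathbf E\int_H|\widetilde P_{t+m}-\widetilde P_t|\,d\mu\ge cN^{3/2},\qquad0\le t<t+m\le J.\tag{3.14}$$

Next, if a real sequence $x_0,\dots,x_J$ changes its value $V$ times, then
$$\sum_{j\ge0}2^{-j/2}\sum_{t=0}^{J-2^j}|x_{t+2^j}-x_t|\le CV^{1/2}\Big(\sum_{t=0}^Jx_t^2\Big)^{1/2}.\tag{3.15}$$
This is trivial for $V=0$. For the characteristic function of an interval $I$, the left side is at most $2\sum_j2^{-j/2}\min\{2^j,|I|\}\le C|I|^{1/2}$. For $V\ge1$, we split the sequence into $V+1\le2V$ constant pieces and apply the Cauchy–Schwarz inequality.

We use (3.15) with $x_t=\widetilde P_t(\eta)$, and call the number of changes $V(\eta)$. Summing (3.14) over $t$ and over $m=2^j\le J/2$, we arrive at
$$cN^{5/2}\log N\le\Big(\mathbf E\int_HV\,d\mu\Big)^{1/2}\Big(\sum_{t=0}^J\mathbf E\int_H\widetilde P_t^2\,d\mu\Big)^{1/2}.$$
The second factor is at most $CN^{3/2}$ by (3.11). By Proposition 3.3(a), $\int V\,d\mu\le C\sum_tD(P_t,P_{t-1})$, and the assertion follows. $\square$

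For $\mathbf j\in\{-K,\dots,K\}^\Gamma$, let $F_{\mathbf j}:=\sum_{\mathbf p\in\Gamma}U_{j_{\mathbf p}}(\cdot-\mathbf p)$. Let $\mathbf j^{\mathbf p}$ be obtained from $\mathbf j$ by replacing $j_{\mathbf p}$ with $\min\{j_{\mathbf p}+1,K\}$.

**Proposition 3.5.** *Suppose that $P_{\mathbf j}$ follows $F_{\mathbf j}$ for every $\mathbf j$. Then for some $\mathbf j$,*
$$\sum_{\mathbf p\in\Gamma}\mathbf E\,D(P_{\mathbf j},P_{\mathbf j^{\mathbf p}})\ge cN^{s+d/2}.$$

*Proof.* We choose $\mathbf j$ uniformly at random, independently of everything else, and include this choice in $\mathbf E$. Let $\zeta_{\mathbf p}:=\pm1$ if $j_{\mathbf p}=\pm K$, and $\zeta_{\mathbf p}:=0$ otherwise. Put $X:=\sum_{\mathbf p}\zeta_{\mathbf p}z_{\mathbf p}$. By (3.10), there is a constant $c_1>0$ with
$$\mathbf E\int_H\widetilde P_{\mathbf j}X\,d\mu\ge c_1N^s.$$
For given $\eta$ and $\mathbf p'$, at most one point $(\mathbf p',p'')\in\Gamma$ has $z_{\mathbf p}(\eta)\ne0$. Thus $\sum_{\mathbf p}z_{\mathbf p}(\eta)^2\le C$. Since the $\zeta_{\mathbf p}$ are independent, symmetric, and bounded, $\mathbf E\,X(\eta)^4\le C$.

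Let $V_{\mathbf j}$ be the truncation of $\widetilde P_{\mathbf j}$ to the range $[-\Lambda,\Lambda]$. The inequalities of Hölder and Chebyshev, together with (3.11), give
$$\mathbf E\int_H|\widetilde P_{\mathbf j}-V_{\mathbf j}||X|\,d\mu\le\Big(\mathbf E\!\int_H\widetilde P_{\mathbf j}^2\Big)^{1/2}\Big(\mathbf E\!\int_HX^4\Big)^{1/4}\big(\mathbf E\,\mu\{|\widetilde P_{\mathbf j}|>\Lambda\}\big)^{1/4}\le\frac{CN^s}{\Lambda^{1/2}}.$$
We fix the constant $\Lambda$ so that this is at most $c_1N^s/2$. A telescoping sum over $j_{\mathbf p}$ shows that $\mathbf E(\zeta_{\mathbf p}V_{\mathbf j})=\mathbf E(V_{\mathbf j^{\mathbf p}}-V_{\mathbf j})$. Using $|z_{\mathbf p}|\le CN^{-d/2}$ and Proposition 3.3(a), we conclude that
$$\frac{c_1N^s}2\le\sum_{\mathbf p}\mathbf E\int_H(V_{\mathbf j^{\mathbf p}}-V_{\mathbf j})z_{\mathbf p}\,d\mu\le C\Lambda N^{-d/2}\sum_{\mathbf p}\mathbf E\,D(P_{\mathbf j},P_{\mathbf j^{\mathbf p}}).\qquad\square$$

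*Proof of Theorem 2.2.* (a) We replace each target $f$ by $nf(\cdot/n)$. The targets are then supported in $nQ$, and the tolerance is $1$. A modification changes the target by at most $2$, on a cube $\mathbf m+Q$. We set $f_t:=f_0$ for $t<0$, and $L:=\lceil\log_2(n^s\ell^2)\rceil$.

A *block* of level $j$, $0\le j\le L$, is an interval $I=(e-2^j,e]$ whose end $e=e(I)$ is a multiple of $2^j$. If $j<L$, let $I^+$ be the block of level $j+1$ containing $I$, and let $g_I:=f_e-f_{e-2^j}$. If $j=L$, let $I^+$ be the next block of level $L$, and let $g_I:=f_e$. For integer $t$ we define
$$\rho_I(t):=\begin{cases}\chi_{[e,\infty)}(t)&\text{if }j=0,\\ \min\{1,2^{-j}\max\{t-e,0\}\}&\text{if }j\ge1,\end{cases}\qquad w_I:=\rho_I-\rho_{I^+}.$$
Then $0\le w_I\le1$, and $w_I(t)=0$ unless $e\le t<e+3\cdot2^j$. In particular, at most three blocks of each level have a nonzero weight at any time. The number $2^{j+1}w_I(t)$ is an integer, and it changes by at most $2$ when $t$ increases by $1$. Moreover,
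$$f_t=\sum_Iw_I(t)g_I.\tag{3.16}$$
To see this, let $\Sigma_j:=f_0+\sum\rho_I(t)(f_{e(I)}-f_{e(I)-2^j})$, where the sum is over the blocks of level $j$. Then $\Sigma_0=f_t$. The blocks of a level $j<L$ contribute $\Sigma_j-\Sigma_{j+1}$ to the right side of (3.16), and summation by parts shows that those of level $L$ contribute $\Sigma_L$.

Proposition 3.2 applies to $g_I$ with $S\le C2^j$. Let $q$ be a positive integer and $m_I:=2^{j+1}q$. At time $e(I)$, we draw $m_I$ independent copies $h_{I,1},\dots,h_{I,m_I}$ of the corresponding random function. The network at time $t$ is
$$P_t:=\sum_I\frac1{m_I}\sum_{v=1}^{m_Iw_I(t)}h_{I,v}.\tag{3.17}$$
It depends only on $f_0,\dots,f_t$ and on the draws. By (3.5) and (3.16), $P_t(\mathbf x)$ has mean $f_t^*(\mathbf x)$ and variance at most $CL/q$. So $P_t$ is accurate if $q$ is a sufficiently large constant multiple of $L$.

In passing from $t-1$ to $t$, at most six blocks of each level gain or lose terms, each at most $2q$ of them. All other terms are left untouched. Hence $D(P_t,P_{t-1})\le CLq$, and $P_t$ has at most $C2^Lq$ neurons. This proves (a).

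(b) We take the constants $r,a,R$ which belong to dimension $2$ and $M=0$, and replace each target $f$ by $(n/R)f(R\,\cdot/n)$. The targets are now supported in $(n/R)Q$, the tolerance is $1/R$, and the modifications take place on the cubes $(\mathbf m+Q)/R$. Let $N=aJ$ be the largest multiple of $a$ not exceeding $n/R-1$.

With these values of $r$ and $R$, we form $U$ and the chain (3.12) in $\mathbf R^s$. Starting from $f_0=0$, we build the bumps $\varepsilon_iU$ at the points $(ai,av,0,\dots,0)$, $1\le i,v\le J$, one after another and in increasing order of $i$. The bumps have disjoint supports, so this is a history, of length $T=KJ^2\le CN^2$. Consider the initial network and the networks present at the completion of each value of $i$. Their restrictions to the plane of the first two variables satisfy the hypothesis of Proposition 3.4. Since restriction does not increase $D$, the triangle inequality gives (2.5). $\square$

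*Proof of Theorem 2.3.* For the lower bound, we rescale and choose $N$ as in the last proof, now with the constants of dimension $s$. We apply Proposition 3.5 to $P_{\mathbf j}:=G(F_{\mathbf j})$. For fixed $\mathbf j$, the targets $F_{\mathbf j^{\mathbf p}}$ are modifications of $F_{\mathbf j}$ at distinct points of $\mathbf Z_n$. Hence the mean cost is at least $cN^{s+d/2}/|\mathbf Z_n|\ge cn^{(s-1)/2}$.

For the upper bound, we rescale as in the proof of Theorem 2.2(a), and put
$$V:=n^{(s-1)/2},\qquad a_i(z):=\frac{c_02^{-i/2}V}{V^2+z^2},\quad z\in\mathbf R.$$
We draw, once and for all, a Poisson point process on $\Omega\times\mathbf R$ whose intensity on $\Omega_i\times\mathbf R$ is $a_i(z)^{-1}d\nu\,dz$. Let $W(f)$ be the set of pairs $(\alpha,z)$ with $z$ strictly between $0$ and $\psi_f(\alpha)$. This set has finite intensity, since $\psi_f$ is bounded and integrable. We define
$$G(f):=\sum\operatorname{sgn}(z)\,a_i(z)B_\alpha,$$
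where the sum is over the points of the process in $W(f)$.

The sum of a function over a Poisson process has as its mean the integral of that function against the intensity, and as its variance the integral of its square [9]. Thus $G(f)(\mathbf x)$ has mean $f^*(\mathbf x)$ by (3.2). By (3.1), its variance is at most $C\sum_i\int a_i(z)\,dz\le Cc_0$. So $G(f)$ is accurate if $c_0$ is a small constant.

Let $g$ be a modification of $f$ at $\mathbf m$. The lists $G(f)$ and $G(g)$ differ only through the points with $z$ between $\psi_f(\alpha)$ and $\psi_g(\alpha)$. By (3.4), these two values differ by at most $\Delta_{\mathbf m}(\alpha)\le C$. Therefore,
$$\mathbf E\,D(G(f),G(g))\le C\sum_{i=0}^\ell2^{i/2}\int_{\Omega_i}\Delta_{\mathbf m}\,\big(V+\psi_f^2/V\big)\,d\nu .\tag{3.18}$$
We have $\int_{\Omega_i}\Delta_{\mathbf m}\,d\nu\le C2^{-is}$. Some coordinate of $\omega$ has absolute value at least $s^{-1/2}$. Summing first over the corresponding coordinate of $\mathbf m$, we see that the average of $\Delta_{\mathbf m}(\alpha)$ over $\mathbf Z_n$ is at most $C2^{i(1-s)}/n$. In view of (3.3), the average of the right side of (3.18) is at most
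$$C\sum_{i\ge0}2^{i/2}\big(2^{-is}V+2^{i(1-s)}n^{s-1}/V\big)\le CV.\qquad\square$$

## 4. Uniform approximation without randomness

In this section the networks are deterministic. We call $P$ *uniformly accurate* for $f$ if $|f(\mathbf x)-P(\mathbf x)|\le1/n$ for every $\mathbf x\in Q$. Nothing is required outside $Q$.

**Theorem 4.1.** (a) *For every $k\ge0$, there is a deterministic rule which, for any history, constructs from $f_0,\dots,f_t$ a network $P_t$ that is uniformly accurate for $f_t$, has at most $Cn^s\log^4n$ neurons, and satisfies*
$$D(P_t,P_{t-1})\le C\log^3n,\qquad t\ge1.$$

(b) *Let $k=0$. There is a history $f_0,\dots,f_T$ such that any networks which are uniformly accurate for these targets satisfy $\sum_{t=1}^TD(P_t,P_{t-1})\ge cT\log^2n$.*

(c) *Let $k=0$ and $0<\delta<1$, and let $n$ be sufficiently large in terms of $s$ and $\delta$. If $G(f)$ is uniformly accurate for $f$ for every target $f$, then there are a target $f$ and a modification $g$ of $f$ with*
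$$D(G(f),G(g))\ge c_\delta\,n^{(1-\delta)(s-1)/2}.$$

Since the rule in (a) is deterministic, it works even when each modification is chosen after inspecting the current network. Parts (a) and (b) leave a gap of one factor $\log n$, which we have not been able to close.

*Proof.* In Steps I–III we keep the scaling and the notation of the proof of Theorem 2.2(a). We use (3.17) with a larger $q$, and select the draws instead of leaving them to chance. The centered contribution of a block is
$$E_I(t,\mathbf x):=\frac1{m_I}\sum_{v=1}^{m_Iw_I(t)}\big(h_{I,v}(\mathbf x)-\mathbf E\,h_{I,v}(\mathbf x)\big).$$
The weights $w_I$ do not depend on the history. So $E_I(t,\cdot)$ is known for all $t$ as soon as the draws for $I$ are made.

*Step I.* We find a set $X\subset nQ$, independent of the history and with $|X|\le n^C$, such that it suffices to achieve
$$\Big|\sum_IE_I(t,\mathbf x)\Big|\le\frac14,\qquad\mathbf x\in X,\ t\ge0.\tag{4.1}$$
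If $k\ge1$, then $\sum_IE_I(t,\cdot)$ has Lipschitz constant at most $C2^L$, by (3.5). We take for $X$ a grid of mesh $c2^{-L}$. Then (4.1) implies $|P_t-f_t^*|\le1/2$ on $nQ$, and hence $|P_t-f_t|\le1$.

If $k=0$, we round $b$ and the coordinates of $\omega$ to multiples of $n^{-s-3}$ in every function $B_\alpha$ that is drawn. For $\mathbf x\in nQ$, this changes $B_\alpha(\mathbf x)$ only for $\alpha$ in a set of measure at most $Cn^{-s-2}$ in each $\Omega_i$. The two bounds in (3.5) therefore persist on $nQ$. Since $|\psi_{g_I}|\le Cn^{s+1}$, the mean of $P_t(\mathbf x)$ changes by at most $CL^2/n\le1/4$.

At most $n^C$ of the rounded functions do not vanish identically on $nQ$. Their hyperplanes form an arrangement with at most $n^C$ faces of all dimensions, and each $E_I(t,\cdot)$ is constant on the part of a face which lies in $nQ$. We let $X$ contain one point from each such nonempty part. Then (4.1) implies $|P_t-f_t|\le3/4$ on $nQ$.

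*Step II.* For $\mathbf x\in X$, the terms of $E_I(t,\mathbf x)$ are independent and centered. By (3.5), there is a constant $C_1$ such that each of them is bounded by $C_1/q$, and the sum of their variances is at most $C_1/q$. Since $\exp(x)\le1+x+x^2$ for $|x|\le1$, we obtain for $0<\lambda\le q/C_1$
$$\mathbf E\exp\big(\pm\lambda E_I(t,\mathbf x)-C_1\lambda^2/q\big)\le1.\tag{4.2}$$

*Step III.* Let $W:=3\cdot2^L$. The blocks with $e(I)\le-W$ play no role for $t\ge0$. For integers $u\ge-W$ we define
$$Y_u^\pm(t,\mathbf x):=\prod_{\substack{-W<e(I)\le u\\ w_I(t)>0}}\exp\big(\pm\lambda E_I(t,\mathbf x)-C_1\lambda^2/q\big)$$
and
$$\Theta_u:=\sum_{t=u}^{u+W}\Big(1+\frac1W\Big)^{t-u}\sum_{\mathbf x\in X}\big(Y_u^+(t,\mathbf x)+Y_u^-(t,\mathbf x)\big).$$
The product is empty, and so equals $1$, if $u=-W$ or $t\ge u+W$. We claim that the draws can be selected successively so that
$$\Theta_u\le6(W+1)|X|,\qquad u\ge-W.\tag{4.3}$$
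This is clear for $u=-W$. Suppose that it holds for $u$ and that $f_{u+1}$ has been given. If the draws for the blocks ending at $u+1$ are made at random, then (4.2) yields
$$\mathbf E\,\Theta_{u+1}\le\frac W{W+1}\Theta_u+6|X|\le6(W+1)|X|.$$
We select an outcome for which $\Theta_{u+1}$ does not exceed its mean. This proves (4.3).

For $t\ge0$ and $\mathbf x\in X$, we now have $Y_t^\pm(t,\mathbf x)\le\Theta_t\le\exp(C_2L)$. Since at most $3(L+1)$ blocks have $w_I(t)>0$, it follows that
$$\Big|\sum_IE_I(t,\mathbf x)\Big|\le\frac{C_2L}\lambda+\frac{3(L+1)C_1\lambda}q .$$
We take $\lambda:=8C_2L$, and let $q$ be a sufficiently large constant multiple of $L^2$. Then $\lambda\le q/C_1$ and (4.1) holds. As before, $D(P_t,P_{t-1})\le CLq$ and $P_t$ has at most $C2^Lq$ neurons. This proves (a).

*Step IV.* We prove (b) and (c) together, taking $\delta:=1/2$ in (b). Let $M:=\lceil(2s+1)/\delta\rceil$. We rescale and construct the targets as in the lower bounds of §3, with the constants belonging to this $M$. This time, however, $N$ is the largest multiple of $a$ not exceeding $n^{1-\delta}$. In case (b), we restrict all networks to the plane as before. Let $Q'$ be the interior of the rescaled cube or square, whose half-side is $n/R$.

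We may assume that $D$ is at most $n^s$ per modification (on average, in case (b)), for otherwise there is nothing to prove. Let $P^0$ be the network for the zero target, and let $P$ be the network for one of the targets $F$ in Proposition 3.4 or 3.5. Then $D(P,P^0)\le Cn^{2s}$. In all the networks, we replace each neuron which is constant on $Q'$ by that constant, written as a neuron with $\mathbf w=0$. This changes no value on $Q'$ and does not increase $D$.

As in the reduced form of [4], we collect the neurons which have the same hyperplane. We obtain, almost everywhere,
$$P-P^0=a_0+\sum_{i\le Cn^{2s}}a_i\sigma(\mathbf w_i\cdot\mathbf x+b_i),$$
where the hyperplanes are distinct and all meet $Q'$. On $Q'$, this function is within $2/R$ of the bounded continuous function $F$. Its jump across the $i$th hyperplane has size $|a_i|$, so $|a_i|\le4/R$ for $i\ge1$. Consequently, $|P-P^0-F|\le Cn^{2s}$ almost everywhere in the whole space.

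Outside $Q'$ we have $(1+|\mathbf x|/N)^M\ge R^{-M}n^{2s+1}$. Hence, for large $n$, the network $P-P^0$ follows $F$ in the sense of (3.9). Subtracting the same network $P^0$ from all networks does not increase $D$. Proposition 3.4 now gives (b). Since $|\Gamma|\le N^s$, Proposition 3.5 gives a modification with $D\ge cN^{(s-1)/2}$, which is (c). $\square$
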